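# Preserving All Opinions on All Topics in the Friedkin–Johnsen Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A social network hosts discussions on many topics, and the Friedkin–Johnsen (FJ) model predicts the outcome of each from the network and the innate opinions. Neumann, Dong and Peng (WebConf'24) showed that for a given topic, opinions can be estimated without reading the whole network. We ask how much of the network is needed to predict *every* node's opinion on *every* topic at once, up to error $\pm\epsilon$. For unweighted undirected $n$-node graphs, we answer this question up to logarithmic factors. First, every such graph has a reweighted subgraph with $O(n\log^2 n/\epsilon)$ edges that preserves all equilibrium opinions for all innate opinions in $[0,1]^n$. The dependence on $\epsilon$ is better than what is possible for spectral sparsifiers, although linear size cannot be achieved. Second, such a subgraph can be found with $O(n^{3/2}\sqrt{\log n}/\epsilon)$ queries to the graph, and for small $\epsilon$ every algorithm needs $\Omega(\min\{n^2,n^{3/2}/\epsilon\})$ queries. The same queries also predict the effect of adding any set of links. None of these bounds depends on degrees or condition numbers. The sparsification result extends to weighted graphs, with a size that depends on the smallest weight, and to personalized PageRank.

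## 1 Introduction

Opinion formation models are widely used to study how online social networks react to interventions. Typical questions are how much harm an adversary can cause by changing opinions [12], or what happens when a platform changes the links between its users [7, 18]. In such studies the input to the model is chosen after looking at the network. An approximation of the network is therefore most useful if it is accurate for all inputs simultaneously.

We consider the *Friedkin–Johnsen (FJ) model* [11] on an undirected graph $G=(V,E,w)$ with $n$ nodes and $m$ edges. Node $u$ has an *innate opinion* $s_u\in[0,1]$ and a *stubbornness* $k_u>0$. Its *expressed opinion* evolves as
$$z_u^{(t+1)}=\frac{k_us_u+\sum_{v}w_{uv}z_v^{(t)}}{k_u+\sum_v w_{uv}}.$$
The equilibrium is $z^*(G,s)=\Pi s$, where $\Pi=(K+L)^{-1}K$ is the *influence matrix*, $L$ is the Laplacian and $K=\operatorname{diag}(k_u)$. The *standard model* has $K=I$. We think of each vector $s$ as a topic.

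Xu, Bao and Zhang [26] compute the equilibrium in near-linear time from the entire graph. Neumann, Dong and Peng [19] asked whether the entire graph is needed, and gave sublinear-time estimators. Their randomized estimators, and later ones [9, 22], are accurate for a topic that is fixed in advance. To capture all topics, we define for two graphs on $V$ with the same $K$
$$\operatorname{dist}(G,H)=\max_{s\in[0,1]^n}\ \max_{u\in V}\ |z_u^*(G,s)-z^*_u(H,s)|.$$
We call $H$ an *$\epsilon$-opinion sparsifier* of $G$ if $\operatorname{dist}(G,H)\le\epsilon$. Equivalently, every row of $\Pi$ is preserved up to total variation distance $\epsilon$.

Standard tools do not give this guarantee at a useful cost. A union bound over $\{0,1\}^n$ requires order $n/\epsilon^2$ random walks per node. Converting the $\ell_2$ guarantee of a spectral sparsifier loses a factor of $\sqrt n$ in the error. Both approaches lead to size $n^2/\epsilon^2$. To our knowledge, no subquadratic bound was known for general unweighted graphs, either on the number of edges or on the number of queries.

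**Our contributions.** We determine both quantities up to logarithmic factors; see Table 1. By *query access* we mean that the following operations take time $O(1)$:

- given a node $u$, return its degree $d_u$;
- given a node $u$ and an index $i\le d_u$, return the $i$-th neighbor of $u$.

Our lower bound also allows adjacency queries and the random node and neighbor queries of [19].

**Table 1.** Results for unweighted graphs in the standard model, for $n^{-1/2}\le\epsilon\le c$, where $c>0$ is a small constant. The error is $\pm\epsilon$ at every node.

| Guarantee | Resource | Upper bound | Lower bound |
|---|---|---|---|
| All topics | edges | $O(n\log^2n/\epsilon)$ | $\Omega\big(\frac{n}{\epsilon\log n}+\frac{n\log n}{\log\log n}\big)$ |
| All topics | queries | $O(n^{3/2}\sqrt{\log n}/\epsilon)$ | $\Omega(n^{3/2}/\epsilon)$ |
| All topics and all added links | queries | $O(n^{3/2}\sqrt{\log n}/\epsilon)$ | $\Omega(n^{3/2}/\epsilon)$ |
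| All topics and all added links | edges | $O(n^{3/2}\sqrt{\log n}/\epsilon)$ | $\Omega\big(\frac{n^{3/2}}{\sqrt\epsilon\log n}\big)$ |

*Given the entire graph*, we compute a sparsifier with $\tilde O(n/\epsilon)$ edges in polynomial time (Theorem 1), or one with $\tilde O(n/\epsilon^2)$ edges in near-linear time (Theorem 7). Both theorems extend to weighted graphs and general stubbornness, with $n$ replaced by $n+\operatorname{tr}K/w_{\min}$.

*Given query access*, we compute a sparsifier with $\tilde O(n/\epsilon^2)$ edges in time $\tilde O(n^{3/2}/\epsilon)$ (Corollary 10). The exponent $3/2$ is optimal (Theorem 11). For constant $\epsilon$, a single topic takes only $\tilde O(n)$ time [23], so handling all topics costs an additional factor of $\tilde\Theta(\sqrt n)$.

The sparsifiers rest on two technical ideas.

1. An entropy argument shows that in a dense graph, the endpoints of most edges are influenced by almost the same people (Lemma 3). Hence few edges join nodes that can disagree substantially on *any* topic.
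2. The remaining edges can be sparsified with control in total variation. Any sufficiently accurate spectral sparsifier of these edges works (Proposition 6), and a martingale process improves the dependence on $\epsilon$ from $\epsilon^{-2}$ to $\epsilon^{-1}$.

### 1.1 Related Work

The estimator of [19] builds on the local solver of Andoni, Krauthgamer and Pogrow [2], and its running time depends on a condition number. Feng, Li and Peng [9] estimate one opinion in time $\tilde O(W/\epsilon^2)$, where $W\geq 1$ bounds the weighted degrees, and show that the dependence on $W$ is necessary. For unweighted graphs, Wilson's algorithm [25] samples a rooted spanning forest in expected time $O(n)$ [23]. This gives all opinions on a fixed topic in time $O(n\epsilon^{-2}\log n)$; see [22] for a local version.

Spectral sparsifiers with $O(n/\epsilon^2)$ edges exist [3], and the dependence on $\epsilon$ is optimal [6]. Size $\tilde O(n/\epsilon)$ is possible for the quadratic form of a fixed vector [8, 15]. Musco, Musco and Tsourakakis [18] applied spectral sparsifiers to the polarization–disagreement index. Fitz-Gibbon et al. [10] optimize sparsifiers for the mean squared error of diffusion from random initial conditions. These works control quadratic or average errors, whereas we control the worst node on the worst topic.

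We use several ideas from earlier work. Lee [16] sampled edges by degree to obtain spectral sparsifiers with additive error in sublinear time, and used edge switches to prove lower bounds. We use both ideas in Section 3. Reweighting an edge so that the inverse matrix is unbiased is due to Bravo-Hermsdorff and Gunderson [5], and Li and Schild [17] analyze a related edge-by-edge process. Bounding differences between random walk distributions by entropy is a known technique [4]. It also underlies the recent localization bound for electrical flows [13].

### 1.2 Notation

We assume that $n$ is larger than a suitable constant and that $\epsilon\in(0,1)$. We write $d_u$ for the number of neighbors of $u$, $w_{\min}$ for the smallest edge weight, and $\mathbb 1_u$ for the indicator vector of $u$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. The notation $\tilde O$ hides factors polylogarithmic in $n$.

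Let $M=K+L$, $\Gamma=M^{-1}$ and $\|x\|_M^2=x^\top Mx$. The row $\pi_u$ of $\Pi=\Gamma K$ is a probability distribution, and $\operatorname{dist}(G,H)=\frac12\|\Pi_G-\Pi_H\|_\infty$. For a node $a$ and an edge $e=(a,b)$ we set
$$T_a=1+\sum_v\Gamma_{av},\qquad \beta_e=\mathbb 1_a-\mathbb 1_b,\qquad R_e=\beta_e^\top\Gamma\beta_e,\qquad \ell_e=w_eR_e,$$
$$h_e=\sum_{c\in V}\frac{(\pi_a(c)-\pi_b(c))^2}{\pi_a(c)+\pi_b(c)},$$
where $0/0=0$. By Cauchy–Schwarz, $\|\pi_a-\pi_b\|_1^2\le 2h_e$. Finally, let
$$B=n+\frac{\operatorname{tr}K}{w_{\min}},\qquad \Lambda=\ln\frac{\operatorname{tr}K}{\min_uk_u}\ \ge\ \ln n.$$
For unweighted graphs in the standard model, $B=2n$ and $\Lambda=\ln n$. Scaling $K$ and $w$ by a common factor does not change $\Pi$, $B$ or $\Lambda$. Lemma 13 in the appendix collects basic facts about $\Gamma$.

## 2 Access to the Entire Network

In this section, the graph is given explicitly and may be weighted.

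### 2.1 Sparsifiers with $\tilde O(n/\epsilon)$ Edges

Algorithm 1 repeatedly picks an edge of little importance, and either deletes it or doubles its weight.

> **Algorithm 1: Opinion sparsifier**
>
> **Input:** A graph $G$, a stubbornness matrix $K$ and an error parameter $\epsilon$
>
> 1. Divide $K$ and all weights by $w_{\min}$, and set $N_0\gets\lceil 2^{13}B\Lambda^2/\epsilon\rceil$.
> 2. While the current graph has $N>N_0$ edges:
>    - Set $\delta\gets 8B/N$. Call $e=(a,b)$ *light* if, in the current graph, $\ell_e\le\delta$, $\ \min\{d_a,d_b\}\ge1/\delta$ and $w_e(T_a+T_b)h_e\le2\delta\Lambda$.
>    - Pick a light edge $e$ uniformly at random.
>    - With probability $(1+\ell_e)/2$ double $w_e$. Otherwise delete $e$.
> 3. Undo the scaling and return the current graph.

**Theorem 1.** *For every weighted graph $G$ and every stubbornness matrix $K$, there is a reweighted subgraph $H$ with $O(B\Lambda^2/\epsilon)$ edges and $\operatorname{dist}(G,H)\le\epsilon$. Algorithm 1 with parameter $\epsilon/2$ finds it with probability at least $1-1/n$, using polynomially many arithmetic operations in expectation.*

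In the standard model with weights at least $1$, the size is $O(n\log^2n/\epsilon)$.

The theorem also applies to personalized PageRank [1]. With teleportation probability $\alpha$, the PageRank vector of $u$ is the row vector solving $\mathrm{pr}=\alpha\mathbb 1_u^\top+(1-\alpha)\,\mathrm{pr}\,(I-\frac12D^{-1}L)$, where $D$ is the degree matrix. This is $\pi_u$ for $K=\frac{2\alpha}{1-\alpha}D$, which gives the following.

**Corollary 2.** *Let $G$ be unweighted without isolated nodes, and let $0<\alpha\le1/2$. The degree sequence of $G$ and a reweighted subgraph with $O((n+\alpha m)\log^2n/\epsilon)$ edges determine all $n$ personalized PageRank vectors up to total variation distance $\epsilon$.*

#### 2.1.1 Proof of Theorem 1

We use three lemmas, which are proved in the appendix. Fix a node $u$ and let $p=\Gamma\mathbb 1_u$. For $e=(a,b)$ define
$$\rho_e=\frac{w_e(p_a-p_b)^2}{\max\{p_a,p_b\}},\qquad x_e=w_e(p_a-p_b)(\pi_a-\pi_b).$$

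**Lemma 3.** *In every weighted graph:*

*(a) $\sum_e\rho_e\le\Lambda$.*

*(b) $\sum_{e=(a,b)}w_e(T_a+T_b)h_e\le2(n+\operatorname{tr}K)\ln n$.*

Part (b) is the reason why sparsification is possible. For unweighted graphs in the standard model it gives $\sum_eh_e\le n\ln n$, however many edges there are.

The next two lemmas refer to the current graph in an iteration of Algorithm 1. Its weights are at least $1$, and $\delta\le\epsilon/(2^{10}\Lambda^2)$.

**Lemma 4.** *At least $N/2$ edges are light. Every light edge $e=(a,b)$ satisfies $h_e\le\delta\Lambda$ and $w_eh_e\max\{\Gamma_{aa},\Gamma_{bb}\}\le2\delta^2\Lambda$.*

**Lemma 5.** *Every light edge satisfies*
$$\|x_e\|_1^2\le4\delta^2\Lambda\rho_e\qquad\text{and}\qquad\sum_c\min\Big\{|x_e(c)|,\ \frac{x_e(c)^2}{\epsilon\,\pi_u(c)}\Big\}\le12\,\delta\Lambda\rho_e.$$

*Proof of Theorem 1.* We show that parameter $\epsilon$ gives distance at most $2\epsilon$. We may assume $m>N_0$. Each iteration deletes an edge with probability at least $1/4$, so the expected number of iterations is at most $4m$.

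*Step 1: The rows form martingales.* Let $\sigma=1$ if $e$ is doubled and $\sigma=-1$ if it is deleted. By the Sherman–Morrison formula, $\pi_u$ changes by
$$X=-\frac{\sigma}{1+\sigma\ell_e}\,x_e.$$
Each value of $\sigma$ has probability $(1+\sigma\ell_e)/2$, so $\mathbf E[X\mid e]=0$. Moreover, $|X(c)|\le2|x_e(c)|$ for all $c$.

*Step 2: A smoothed distance.* Let $\pi^0$ be the initial value of $\pi_u$, and define
$$\Phi(y)=\sum_c\psi_c(y(c)),\qquad \psi_c(t)=\sqrt{\epsilon^2\pi^0(c)^2+(t-\pi^0(c))^2}.$$
The sum ranges over the support of $\pi^0$, which contains the support of $\pi_u$ at all times. We have $\Phi(\pi^0)=\epsilon$ and $\Phi(\pi_u)\ge\|\pi_u-\pi^0\|_1$.

Each $\psi_c$ is $1$-Lipschitz, and $\epsilon t\le\epsilon\pi^0(c)+|t-\pi^0(c)|\le2\psi_c(t)$ for $t\ge0$. Together with the concavity of the square root, this gives
$$\psi_c(t+x)-\psi_c(t)-\psi_c'(t)x\le\min\Big\{2|x|,\frac{x^2}{2\psi_c(t)}\Big\}\le\min\Big\{2|x|,\frac{x^2}{\epsilon t}\Big\}.$$
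Coordinates with $\pi_u(c)=0$ have $X(c)=0$ and contribute nothing.

Let $W=\Phi(\pi_u+X)-\Phi(\pi_u)$, and take expectations conditioned on the current graph. The linear term has mean zero, and each light edge is picked with probability at most $2/N$. Lemmas 5 and 3(a) therefore give
$$\mathbf E[W]\le\frac{96\,\delta\Lambda^2}{N},\qquad\mathbf E[W^2]\le\frac{32\,\delta^2\Lambda^2}{N},\qquad|W|\le4\delta\Lambda.$$

*Step 3: A supermartingale.* Set $\lambda=\Lambda/\epsilon$ and
$$Z=\exp\big(\lambda\Phi(\pi_u)-\Lambda N_0/N\big).$$
An iteration multiplies $Z$ by $e^{\lambda W-J}$, where $J=\frac{\Lambda N_0}{N(N-1)}$ after a deletion and $J=0$ otherwise. We have $\lambda W\le1$, $\lambda\delta\le1/2$, $J\le\Lambda/N\le1/4$ and $\mathbf E[J]\ge\Lambda N_0/(4N^2)$. Since $e^y\le1+y+y^2$ for $y\le1$,
$$\begin{aligned}\mathbf E[e^{\lambda W-J}]&\le1+\lambda\mathbf E[W]+2\lambda^2\mathbf E[W^2]-\tfrac12\mathbf E[J]\\&\le1+\frac{128\lambda\delta\Lambda^2}{N}-\frac{\Lambda N_0}{8N^2}=1+\frac{\Lambda}{N^2}\Big(\frac{2^{10}B\Lambda^2}{\epsilon}-\frac{N_0}{8}\Big)\le1.\end{aligned}$$

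Thus $Z$ is a nonnegative supermartingale, and it starts at a value of at most $e^{\Lambda}$. By optional stopping and Markov's inequality, its final value exceeds $e^{3\Lambda}$ with probability at most $e^{-2\Lambda}\le n^{-2}$. Otherwise, since $N=N_0$ at the end, we have $\lambda\Phi(\pi_u)\le4\Lambda$ and hence $\|\pi_u-\pi^0\|_1\le4\epsilon$. A union bound over $u$ finishes the proof. ∎

### 2.2 Sparsifiers in Near-Linear Time

Next, we give a deterministic condition under which spectral approximation implies approximation in total variation.

**Proposition 6.** *Let $G$ and $H$ be weighted graphs on $V$ with the same $K$, and let $M$ and $\pi$ refer to $G$. Let $\eta\le1/2$ and $\theta\ge0$. Suppose that*

- *$|x^\top(L_H-L_G)x|\le\eta\|x\|_M^2$ for all $x$, and*
- *every pair $(a,b)$ whose weights in $G$ and $H$ differ satisfies $\frac12\|\pi_a-\pi_b\|_1\le\theta$.*

*Then $\operatorname{dist}(G,H)\le14(\eta+\theta)\Lambda$.*

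The edges that violate the second condition are few by Lemma 3, and $\ell_1$ sketches identify them quickly. We keep those edges and apply spectral sparsification to the others. The details are in the appendix.

**Theorem 7.** *Suppose all edge weights and stubbornness values lie between $n^{-O(1)}$ and $n^{O(1)}$. In time $\tilde O(n+m)$ we can compute a reweighted subgraph with $O(B\Lambda^3/\epsilon^2)$ edges that is an $\epsilon$-opinion sparsifier with probability $1-O(1/n)$.*

### 2.3 Lower Bounds

The following bounds hold even if the sparsifier may be any weighted graph on $V$.

**Theorem 8.** *There is a constant $c>0$ such that the following holds in the standard model.*

*(a) For $\epsilon\le c$ and $w\in[1/n,1]$, there is a graph with all edge weights equal to $w$ whose $\epsilon$-opinion sparsifiers have $\Omega(\min\{n^2,n/(\epsilon w)\}/\log n)$ edges.*

*(b) There is an unweighted graph whose $c$-opinion sparsifiers have $\Omega(n\log n/\log\log n)$ edges.*

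Part (a) shows that the dependence on $n$, $\epsilon$ and $w_{\min}$ in Theorem 1 is optimal up to logarithmic factors. Part (b) shows that linear size is impossible, in contrast to [3]. In particular, spectral approximation of any constant accuracy does not by itself preserve all opinions.

## 3 Query Access to the Network

In this section, $G$ is unweighted, $K=I$, and we only have query access to $G$.

### 3.1 Estimating the Influence Matrix

Algorithm 2 looks at about $\sqrt{n\log n}/\epsilon$ random neighbors of each node. For a graph $F$ on $V$ with arbitrary nonnegative weights, we write $G+F$ for the graph with Laplacian $L_G+L_F$.

> **Algorithm 2: Neighbor sampling**
>
> **Input:** Query access to $G$ and an error parameter $\epsilon$
>
> 1. Set $r\gets\lceil8\sqrt{n\ln n}/\epsilon\rceil$ and query all degrees.
> 2. For each non-isolated node $a$, query each position of its adjacency list independently with probability $q_a=\min\{1,r/d_a\}$.
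> 3. When a query at $a$ returns $b$ and $(d_a,a)<(d_b,b)$ lexicographically, add the edge $(a,b)$ to $H$ with weight $1/q_a$.
> 4. Return $H$.

**Theorem 9.** *With probability $1-O(1/n)$, Algorithm 2 uses $O(n^{3/2}\sqrt{\log n}/\epsilon)$ queries and time, and $\operatorname{dist}(G+F,H+F)\le\epsilon$ holds simultaneously for all $F$.*

*Proof.* The cost bound follows from a Chernoff bound, since we can skip between sampled positions using geometric random variables.

*Step 1: Spectral approximation.* Edge $e=(a,b)$ is kept independently with probability $q_e=\min\{1,r/\min\{d_a,d_b\}\}$. Let $\Delta=L_H-L_G$ and $v_e=\Gamma^{1/2}\beta_e$. Then
$$\Gamma^{1/2}\Delta\Gamma^{1/2}=\sum_{e:\,q_e<1}\Big(\frac{\mathbf 1[e\in H]}{q_e}-1\Big)v_ev_e^\top.$$
Since $K=I$, we have $T_a=2$, so Lemma 13(d) gives $\Gamma_{aa}\le2/d_a$. Hence $\|v_e\|_2^2/q_e\le4/r$ whenever $q_e<1$. Also, $\sum_ev_ev_e^\top\preceq I$. By the matrix Bernstein inequality, with probability at least $1-2/n^2$,
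$$|x^\top\Delta y|\le\eta\|x\|_M\|y\|_M\quad\text{for all }x,y,\qquad\text{where }\eta=\sqrt{30\ln n/r}\le\tfrac12.\tag{1}$$

*Step 2: From (1) to total variation.* Fix $F$ and $u$. Let $M'=M+L_F$ and $p=M'^{-1}\mathbb 1_u$. Since $M'\succeq M$, inequality (1) also holds with $M'$ in place of $M$.

The matrix $\Delta$ only involves nodes $a$ with $d_a>r$. At these nodes, $p_a\le(M'^{-1})_{aa}\le\Gamma_{aa}<2/r$. Therefore $\Delta p=\Delta\bar p$ for $\bar p=\min\{p,2/r\}$. By Lemma 13(e), $\|\bar p\|_{M'}^2\le2/r$.

The error in row $u$ is $y=(M'+\Delta)^{-1}\mathbb 1_u-p$. It satisfies $(M'+\Delta)y=-\Delta\bar p$, so
$$\tfrac12\|y\|_{M'}^2\le y^\top(M'+\Delta)y=-y^\top\Delta\bar p\le\eta\|y\|_{M'}\sqrt{2/r}.$$
Hence $\frac12\|y\|_1\le\frac12\sqrt n\,\|y\|_{M'}\le\sqrt{60n\ln n}/r\le\epsilon$. ∎

The weights of $H$ lie in $[1,n]$, so we can pass $H$ to Theorem 1 or Theorem 7. The triangle inequality then gives the following.

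**Corollary 10.** *Using $O(n^{3/2}\sqrt{\log n}/\epsilon)$ queries, with probability $1-O(1/n)$, we can compute an $\epsilon$-opinion sparsifier of $G$ with $O(n\log^3n/\epsilon^2)$ edges in time $\tilde O(n^{3/2}/\epsilon)$. With the same queries and expected polynomial time, we can compute one with $O(n\log^2n/\epsilon)$ edges.*

### 3.2 Lower Bounds

Our query bound is optimal up to a factor of $\sqrt{\log n}$, even without added links and even if the output need not be a graph.

**Theorem 11.** *There is a constant $c>0$ such that the following holds for $\epsilon\le c$. Suppose that on every unweighted $n$-node graph $G$, an algorithm outputs with probability at least $2/3$ a map $\hat z$ such that $\|\hat z(s)-z^*(G,s)\|_\infty\le\epsilon$ for all $s\in[0,1]^n$. Then it makes $\Omega(\min\{n^2,n^{3/2}/\epsilon\})$ degree, neighbor or adjacency queries in the worst case.*

The hard instances consist of about $\epsilon\sqrt n$ cliques of size about $\sqrt n/\epsilon$, with about $\epsilon^{-2}$ hidden edges between a typical pair. A correct output determines most of these counts more precisely than their standard deviation. This requires reading a constant fraction of the graph. The proof is in the appendix.

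The sparsifiers of Corollary 10 no longer account for added links. This loss is unavoidable.

**Proposition 12.** *There is a constant $c>0$ such that for $1/n\le\epsilon\le c$, some unweighted graph $G$ has the following property. Every weighted graph $H$ with $\operatorname{dist}(G+F,H+F)\le\epsilon$ for all unweighted $F$ has $\Omega(n^{3/2}/(\sqrt\epsilon\log n))$ edges.*

### 3.3 Estimating Measures

In the standard model, the measures studied in [19] can be written in terms of $s$ and $z=z^*$ alone. We have $\sum_uz_u=\sum_us_u$, and we denote the common average by $\bar s$. The controversy is $\|z\|_2^2$, the polarization is $\|z\|_2^2-n\bar s^2$, the internal conflict is $\|s-z\|_2^2$, and the disagreement is $z^\top Lz=s^\top z-\|z\|_2^2$.

Hence an $\epsilon$-opinion sparsifier preserves each of them up to $\pm3\epsilon n$, for all $s$. By Theorem 9, we may also optimize any of them on the sampled graph, over any family of opinion changes and link additions. An optimal intervention found there is within $6\epsilon n$ of optimal on $G$.

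## 4 Conclusion

We showed that in the standard FJ model, the response of an unweighted network to all topics is captured by $\tilde O(n/\epsilon)$ edges and can be learned with $\tilde O(n^{3/2}/\epsilon)$ queries. Both bounds are optimal up to logarithmic factors in the range of Table 1. These are worst-case results with large constants, and we have not evaluated the algorithms experimentally. It remains open whether $\tilde O(n/\epsilon)$ edges can be reached in near-linear time, and how the size of sparsifiers that support added links depends on $\epsilon$.

## A Omitted Proofs

### A.1 Useful Tools

The following facts are elementary. A slightly sharper form of (d) for the standard model appears in [23].

**Lemma 13.**

*(a) $0\le\Gamma_{uv}\le\Gamma_{uu}\le1/k_u$, and $\Gamma_{uv}>0$ exactly when $u$ and $v$ lie in the same component. Also, $\|\Gamma\beta_e\|_\infty\le R_e$.*

*(b) $\pi_u\ge(\Gamma_{ua}/\Gamma_{aa})\,\pi_a$ entrywise, for all $u$ and $a$.*

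*(c) $\sum_e\ell_e\le n$.*

*(d) If all weights are at least $1$, then $d_a\Gamma_{aa}\le T_a$.*

*(e) Let $p=\Gamma\mathbb 1_u$, and let $\varphi:[0,\infty)\to[0,\tau]$ be nondecreasing and $1$-Lipschitz with $\varphi(0)=0$. Then $\|\varphi(p)\|_M^2\le\tau$.*

*Proof.* (a) If a vector $x$ has a positive maximum at $v$, then $(Mx)_v>0$, and symmetrically for a negative minimum. Hence $\Gamma\mathbb 1_u$ is nonnegative and is largest at $u$. If it vanishes at a node, it vanishes at all neighbors of that node. Further, $k_u\Gamma_{uu}=\pi_u(u)\le1$. For $x=\Gamma\beta_e$ we have $x_b\le0\le x_a$, and the same principle places all entries in $[x_b,x_a]$. This interval has length $R_e$.

(b) The matrix $\Gamma-\Gamma\mathbb 1_a\mathbb 1_a^\top\Gamma/\Gamma_{aa}$ is the inverse of $M$ with row and column $a$ removed, padded with zeros. It is nonnegative by (a). Now multiply by $K$.

(c) We have $\sum_e\ell_e=\operatorname{tr}(\Gamma L)\le n$.

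(d) We have $1=k_a\Gamma_{aa}+\sum_bw_{ab}(\Gamma_{aa}-\Gamma_{ab})\ge d_a\Gamma_{aa}-\sum_b\Gamma_{ab}$.

(e) Comparing the terms of the two forms gives $\|\varphi(p)\|_M^2\le\varphi(p)^\top Mp=\varphi(p_u)$. ∎

We also use the following published results.

- *Matrix Bernstein inequality* [24]. Let $X_i$ be independent symmetric $n\times n$ matrices with mean zero, $\|X_i\|_2\le R$ and $\|\sum_i\mathbf E[X_i^2]\|_2\le v$. Then $\Pr(\|\sum_iX_i\|_2\ge t)\le2n\exp(-t^2/(2v+2Rt/3))$.
- *Spectral sparsification* [20, 24]. For polynomially bounded weights, in time $\tilde O(m+n/\eta^2)$ one can compute a reweighted subgraph with $O(n\log n/\eta^2)$ edges. With probability $1-1/n$, its Laplacian lies between $(1-\eta)L$ and $(1+\eta)L$.
- *Linear system solver* [21]. With high probability, $Mx=y$ can be solved to relative error $\gamma$ in the $M$-norm in time $\tilde O((n+m)\log(1/\gamma))$.
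- *$\ell_1$ sketch* [14]. Let $y$ be fixed. For $O(\log n)$ independent vectors $\xi$ with independent standard Cauchy entries, the median of $|y^\top\xi|$ is within a factor of $2$ of $\|y\|_1$ with probability $1-n^{-3}$.

### A.2 Proof of Lemma 3

(a) We restrict to the component of $u$, where $p>0$. We use $(x-y)^2/\max\{x,y\}\le(x-y)(\ln x-\ln y)$, the identity $Lp=\mathbb 1_u-Kp$, and Jensen's inequality:
$$\sum_e\rho_e\le(\ln p)^\top Lp=\sum_c\pi_u(c)\ln\frac{p_u}{p_c}\le\ln\Big(p_u\sum_ck_c\Big)\le\Lambda.$$

(b) Let $S_a\in[0,\ln n]$ be the Shannon entropy of $\pi_a$, and let $\kappa_a=\sum_bw_{ab}\operatorname{KL}(\pi_b\,\|\,\pi_a)$. This is finite, since adjacent nodes have rows with the same support. We have
$$\operatorname{KL}(\pi_b\,\|\,\pi_a)=S_a-S_b-\langle\pi_b-\pi_a,\ln\pi_a\rangle.$$
Row $a$ of the identity $M\Pi=K$ reads $\sum_bw_{ab}(\pi_b-\pi_a)=k_a(\pi_a-\mathbb 1_a)$. Combining the two gives
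$$\kappa_a=(LS)_a+k_aS_a+k_a\ln\pi_a(a)\le(MS)_a.$$
The vector $T=\mathbf 1+\Gamma\mathbf 1$ is nonnegative and satisfies $MT=K\mathbf 1+\mathbf 1$. Therefore
$$T^\top\kappa\le(K\mathbf 1+\mathbf 1)^\top S\le(\operatorname{tr}K+n)\ln n.$$
Finally, for $e=(a,b)$, the KL divergence in either direction is at least $\sum_c(\sqrt{\pi_a(c)}-\sqrt{\pi_b(c)})^2\ge h_e/2$. ∎

### A.3 Proof of Lemma 4

By Lemma 13(c), at most $n/\delta\le N/8$ edges violate the first condition. At most $n/\delta$ edges touch a node of degree less than $1/\delta$. By Lemma 3(b), at most $2B\Lambda/(2\delta\Lambda)=N/8$ edges violate the third condition. So at least $5N/8$ edges are light.

For a light edge, $w_e\ge1$ and $T_a,T_b\ge1$ give $h_e\le\delta\Lambda$. Lemma 13(d) gives $\max\{\Gamma_{aa},\Gamma_{bb}\}\le\delta(T_a+T_b)$, which implies the last claim. ∎

### A.4 Proof of Lemma 5

Label the endpoints so that $p_a\ge p_b$. We may assume $p_a>0$, since otherwise $x_e=0$. Let $\gamma=\max\{\Gamma_{aa},\Gamma_{bb}\}$. Since $p_a\le\gamma$, Lemma 4 gives
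$$\|x_e\|_1^2\le2w_e^2(p_a-p_b)^2h_e=2w_eh_ep_a\rho_e\le4\delta^2\Lambda\rho_e.$$

For the second claim, let $h_e(c)$ be the summand of $h_e$ at $c$. We split the coordinates into two classes.

*Case 1: $\pi_b(c)\le2\pi_a(c)$ or $p_b\ge p_a/2$.* We apply Lemma 13(b) at $a$ if the first inequality holds, and at $b$ otherwise. In both cases,
$$\pi_u(c)\ge\frac{p_a}{3\gamma}\big(\pi_a(c)+\pi_b(c)\big).$$
Hence $x_e(c)^2/(\epsilon\pi_u(c))\le3\gamma w_eh_e(c)\rho_e/\epsilon$. These coordinates contribute at most $6\delta^2\Lambda\rho_e/\epsilon\le6\delta\Lambda\rho_e$ in total.

*Case 2: $\pi_b(c)>2\pi_a(c)$ and $p_b<p_a/2$.* Here $|\pi_a(c)-\pi_b(c)|\le3h_e(c)$ and $w_e(p_a-p_b)\le2\rho_e$. Hence $|x_e(c)|\le6h_e(c)\rho_e$. These coordinates also contribute at most $6\delta\Lambda\rho_e$. ∎

### A.5 Proof of Proposition 6

Fix $s\in[0,1]^n$ and a node $u$. Let $\Delta=L_H-L_G$, $f=z^*(G,s)\in[0,1]^n$ and $p=M_H^{-1}\mathbb 1_u$. Then $z_u^*(H,s)-f_u=-p^\top\Delta f$. The first assumption gives $|x^\top\Delta y|\le\eta\|x\|_M\|y\|_M$ and $\|x\|_M^2\le2\|x\|_{M_H}^2$.

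*Step 1: Multiplication by $f$ is a contraction.* For any vector $y$, let $fy$ be the entrywise product. The standard ground state identity, which follows by expanding the squares, states that
$$\|fy\|_M^2=\sum_{e=(a,b)}w_ef_af_b(y_a-y_b)^2+\sum_ay_a^2f_a(Mf)_a.$$
Since $Mf=Ks$, we get $\|fy\|_M\le\|y\|_M$. In particular, $\|f\|_M^2\le\operatorname{tr}K$.

*Step 2: One level of $p$.* For $\tau>0$ let
$$g=\min\{\max\{p-\tau,0\},\tau\},\qquad\chi=\min\{p/\tau,1\}.$$
Lemma 13(e) for $H$ gives $\|g\|_{M_H}\|\chi\|_{M_H}\le1$, and so $\|g\|_M\|\chi\|_M\le2$.

Observe that $g_a>0$ implies $\chi_a=1$. Expanding pair by pair therefore gives
$$g^\top\Delta f=g^\top\Delta(f\chi)-(fg)^\top\Delta\chi+\sum_{\{a,b\}}(w^H_{ab}-w^G_{ab})\,t_{ab}\,(f_a-f_b),$$
where $t_{ab}=g_a(1-\chi_b)-g_b(1-\chi_a)$.

By Step 1, each of the first two terms has absolute value at most $2\eta$. In the sum, $|t_{ab}|=(g_a-g_b)(\chi_a-\chi_b)$, and $|f_a-f_b|\le\theta$ whenever the weights differ. By Cauchy–Schwarz, the sum has absolute value at most $\theta\,g^\top(L_G+L_H)\chi\le3\theta$. Thus $|g^\top\Delta f|\le4\eta+3\theta$.

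*Step 3: Summing the levels.* Let $\tau_j=2^j/\operatorname{tr}K$. Since $p\le1/k_u$, the vector $p$ is the sum of $\min\{p,\tau_0\}$ and the vectors $g$ for the first $\lceil\Lambda/\ln2\rceil\le3\Lambda$ values $\tau_0,\tau_1,\dots$. The first part contributes at most $\eta\sqrt{2\tau_0}\sqrt{\operatorname{tr}K}=\sqrt2\,\eta$. In total,
$$|p^\top\Delta f|\le\sqrt2\,\eta+3\Lambda(4\eta+3\theta)\le14(\eta+\theta)\Lambda.\qquad∎$$

### A.6 Proof of Theorem 7

Scale so that $w_{\min}=1$, and set $\theta=\epsilon/(28\Lambda)$. If $m\le n/\theta^2$, we return $G$. Otherwise $\theta\ge1/n$.

We draw $O(\log n)$ Cauchy vectors $\xi$. With probability $1-O(1/n)$, their entries are polynomially bounded. We can then compute each $\Pi\xi=M^{-1}K\xi$ to entrywise error $\theta/16$ in time $\tilde O(m)$.

For $e=(a,b)$, let $y_e=\|\pi_a-\pi_b\|_1$, and let $\hat y_e$ be the median of the computed values $|(\Pi\xi)_a-(\Pi\xi)_b|$. With probability $1-O(1/n)$, all edges satisfy
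$$y_e/2-\theta/8\le\hat y_e\le2y_e+\theta/8.$$

We keep every edge with $\hat y_e\ge\theta/2$. Such an edge has $y_e\ge3\theta/16$. Lemma 3(b) gives $\sum_ey_e^2\le2\sum_eh_e\le2B\ln n$, so we keep $O(B\Lambda/\theta^2)$ edges.

All other edges have $y_e/2\le\theta$. We replace them by a spectral sparsifier of accuracy $\theta$, which has $O(n\log n/\theta^2)$ edges. Proposition 6 with $\eta=\theta$ gives $\operatorname{dist}(G,H)\le\epsilon$. ∎

### A.7 Proof of Theorem 8

An *$\epsilon$-summary* of $G$ is a bit string from which a fixed decoder recovers $z^*(G,s)$ to entrywise error $\epsilon$, for every $s$. Graphs that share an $\epsilon$-summary are at distance at most $2\epsilon$.

*From edges to bits.* For $K=I$ we have $\partial\Pi/\partial w_e=-(\Gamma\beta_e)(\Gamma\beta_e)^\top$. Since $M\succeq I+w_e\beta_e\beta_e^\top$, we have $R_e\le2/(1+w_e)$. By Lemma 13(a),
$$\|\partial\Pi/\partial w_e\|_\infty\le nR_e^2\le\frac{4n}{(1+w_e)^2}.$$
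So $\Pi$ is $4n$-Lipschitz in each variable $w_e/(1+w_e)$. Rounding these variables down to multiples of $\epsilon/(4n^3)$ moves the graph by distance at most $\epsilon$. Thus an $\epsilon$-opinion sparsifier with $N\ge1$ edges gives a $2\epsilon$-summary with $O(N\log(n/\epsilon))$ bits. It remains to bound the length of summaries.

*Part (a).* Consider two graphs on $d$ nodes with all weights equal to $w$, where
$$1\le wd\le\frac1{600\epsilon}.\tag{2}$$
Suppose they differ in at least $d/16$ edges at some node. We have $L-L'=(I+L)(\Pi'-\Pi)(I+L')$ and $\|I+L\|_\infty,\|I+L'\|_\infty\le3wd$. Hence $\|\Pi-\Pi'\|_\infty\ge1/(144wd)$, and the two graphs are at distance greater than $2\epsilon$.

Set $d=\min\{n,\lfloor1/(600\epsilon w)\rfloor\}$, which satisfies (2) and $d\ge2$ when $c$ is small. Form $\lfloor n/d\rfloor$ disjoint blocks of $d$ nodes. They contain at least $nd/8$ pairs. By the Gilbert–Varshamov bound, there are $2^{\Omega(nd)}$ graphs on these pairs such that any two differ in at least $nd/32$ edges. Any two of them differ in at least $d/16$ edges at some node, so they need different summaries.

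Hence some $\epsilon$-summary has $\Omega(nd)$ bits. By monotonicity we may assume $\epsilon\ge c/n$, so that $\log(n/\epsilon)=O(\log n)$. This proves (a).

*Part (b).* Let $d=\lfloor\ln n/(60\ln\ln n)\rfloor$ and $m=\lfloor nd/8\rfloor$. Let $\mathcal G$ be the family of unweighted graphs with $m$ edges and maximum degree at most $d$. When we add edges one at a time, at most $n/4$ nodes ever reach degree $d$, so there are always at least $n^2/4$ choices. Thus $|\mathcal G|\ge(n^2/4)^m/m!$.

Fix $G_0\in\mathcal G$, and let $S_a$ be the ball of radius $5(d+1)$ around $a$ in $G_0$. The distribution $\pi_a$ is the law of the endpoint of a random walk from $a$ that stops at each visited node $v$ with probability $1/(1+d_v)$. Hence $\pi_a^{G_0}(S_a)\ge1-e^{-5}$. If $G\in\mathcal G$ has $\operatorname{dist}(G,G_0)\le1/100$, then $\pi^G_a(S_a)\ge49/50$ for all $a$.

Call a pair $(a,b)$ *far* if $S_a\cap S_b=\emptyset$. For a far pair, $\pi_b^G(V\setminus S_a)\ge1/2$. In $G$ we have $(1+d_a)\pi_a=\mathbb 1_a+\sum_{b\sim a}\pi_b$, so at most $(d+1)/25$ edges at $a$ are far. Hence at most $n(d+1)/50\le m/2$ edges of $G$ are far.

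At most $nd^{10d+11}\le n^{6/5}$ pairs are not far. So there are at most $2^m(n^{6/5})^{m/2}(n^2)^{m/2}/m!$ such graphs $G$. This is at most a fraction $(8n^{-2/5})^m$ of $\mathcal G$. Therefore some $\frac1{200}$-summary has $\Omega(m\log n)$ bits, which proves (b). ∎

### A.8 Proof of Theorem 11

By monotonicity we may assume $\epsilon\ge n^{-1/2}$. Set
$$C=20000,\qquad g=\lceil C\epsilon\sqrt n\rceil,\qquad t=\Big\lfloor\frac n{2g}\Big\rfloor,\qquad Q=\Big\lfloor\binom t2\Big/g\Big\rfloor.$$
For small enough $c$, we have $n/4\le gt\le n/2$, $t\ge\max\{10g,\sqrt n\}$, $t=\Theta(\sqrt n/\epsilon)$ and $Q\ge t^2/(5g)$.

*Step 1: The instances.* Take cliques $X_1,\dots,X_g,Y_1,\dots,Y_g$, each with nodes labeled by $[t]$. The remaining nodes are isolated and we ignore them. Fix disjoint sets $P_0,\dots,P_{g-1}$, each consisting of $Q$ unordered pairs from $[t]$.

For each $(i,j)$ and each $\{x,y\}\in P_{(i+j)\bmod g}$, draw an independent bit with mean $1/t$. If it is $1$, remove the edge $\{x,y\}$ from both $X_i$ and $Y_j$. Then join node $x$ of $X_i$ to node $y$ of $Y_j$, and node $y$ of $X_i$ to node $x$ of $Y_j$. The new *cross edges* take the positions of the removed edges in the adjacency lists.

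The graph is simple and its degrees do not depend on the bits. Each neighbor or adjacency query depends on at most one bit, which is determined by the query. There are $g^2Q=\Theta(n^{3/2}/\epsilon)$ bits. Let $r_{ij}$ be the number of ones in group $(i,j)$.

Call an instance *typical* if every node has at most $\ln n$ cross edges and every clique has at most $2t$. The corresponding means are at most $1$ and $t$. By Chernoff bounds, an instance is typical with probability $1-o(1)$.

*Step 2: The influence matrix determines the counts.* Consider a typical instance. Let the columns of $U$ be the normalized indicator vectors of the cliques, and let the columns of $U_\perp$ complete them to an orthonormal basis. Set $\bar L=U^\top LU$ and $\bar\Pi=U^\top\Pi U$. The entry of $\bar L$ at $(X_i,Y_j)$ is $-2r_{ij}/t$, and $\|\bar L\|_\infty\le4$. The Schur complement formula gives
$$\bar\Pi^{-1}=I+\bar L-\mathcal E,\qquad \mathcal E=U^\top LU_\perp\big(U_\perp^\top(I+L)U_\perp\big)^{-1}U_\perp^\top LU.$$

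The cross edges and the removed edges each form a graph of maximum degree at most $\ln n$. Hence $\|U_\perp^\top LU\|_2\le2\ln n$ and $U_\perp^\top(I+L)U_\perp\succeq(t-2\ln n)I\succeq(t/2)I$. It follows that
$$\|\mathcal E\|_\infty\le\sqrt{2g}\cdot\frac{8\ln^2n}{t}=O(\epsilon n^{-1/4}\ln^2n)\le\epsilon.$$
In particular, $\|\bar\Pi^{-1}\|_\infty\le6$.

Suppose one output is correct for two typical instances $G$ and $G'$. Then $\|\bar\Pi-\bar\Pi'\|_\infty\le\|\Pi-\Pi'\|_\infty\le4\epsilon$. Therefore $\|\bar L-\bar L'\|_\infty\le36\cdot4\epsilon+2\epsilon=146\epsilon$. Summing over the rows $X_i$ gives
$$\sum_{i,j}|r_{ij}-r'_{ij}|\le73\,\epsilon gt\le37\,\epsilon n.\tag{3}$$

*Step 3: Few queries do not determine the counts.* Suppose the algorithm makes at most $g^2Q/4$ queries. Run it on a random instance $G$, revealing to it the bit behind each query. Obtain $G'$ by resampling all unrevealed bits. Given the algorithm's coins and the revealed bits, $G$ and $G'$ are independent and identically distributed. By Jensen's inequality, the output is correct for both with probability at least $4/9$.

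At least $g^2/2$ groups have at least $Q/2$ unrevealed bits. For these groups, the differences $r_{ij}-r'_{ij}$ are conditionally independent. Each is a sum of independent symmetric $\{0,\pm1\}$ variables, with variance $v\ge Q/(2t)\ge t/(10g)\ge1$. Its fourth moment is at most $3v^2+v\le4v^2$. By the Paley–Zygmund inequality, $|r_{ij}-r'_{ij}|\ge\sqrt v/2$ with probability at least $1/8$.

By a Chernoff bound, with probability at least $9/10$ this happens for at least $g^2/32$ groups. In that case,
$$\sum_{i,j}|r_{ij}-r'_{ij}|\ge\frac{g^2}{32}\sqrt{\frac t{40g}}\ge\frac{g\sqrt n}{405}>49\,\epsilon n.$$
Since $4/9-1/10-o(1)>0$, with positive probability this bound and (3) both hold, a contradiction. ∎

### A.9 Proof of Proposition 12

Let $d=\lfloor\sqrt{n/\epsilon}/70\rfloor$, $r=\lfloor n/(2d)\rfloor$ and $w=2/(2+r)$. Then $4d^2/(3n)\le wd\le8d^2/n$, so (2) holds when $c$ is small. Place the family of $2^{\Omega(nd)}$ block graphs from the proof of Theorem 8(a) on $\lfloor n/2\rfloor$ nodes, with unit weights. Leave the other nodes isolated.

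Any two members differ in at least $d/16$ edges at some node. Let $F$ attach $r$ of the isolated nodes as leaves to each node of that node's block. Give every leaf the innate opinion of its neighbor. A leaf of $a$ then has expressed opinion $(s_a+z_a)/2$, so on the block the equilibrium satisfies
$$(1+r/2)(z-s)+Lz=0.$$
This is the standard model with edge weights $w$. By the argument following (2), the two graphs are at distance greater than $2\epsilon$ after adding $F$.

Hence summaries that are accurate for all $s$ and all $F$ need $\Omega(nd)$ bits. The rounding bound in Section A.7 remains valid after adding any $F$, since the weights of $F$ only decrease $R_e$. So some member of the family needs $\Omega(nd/\log n)$ edges. ∎
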